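# The cost of product-graph models for stationary time-vertex processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint stationarity describes a process evolving on a graph by a power spectral density (PSD) with two arguments, whereas stationarity on a product graph allows only one. We determine how much smoothness is lost between the two descriptions when the weights of the product may be redesigned. Suppose that every 1-Lipschitz joint PSD with values in $[0,1]$ must have its covariance reproduced to a small error $\varepsilon$ in normalized Frobenius norm. Take the worst vertex graph and $T\ge\varepsilon^{-10}$ timesteps, and scale the spectrum to unit width. On products with the uniform ring, the one-argument PSD then needs a Lipschitz constant that grows linearly in $T$. The required constant is $\Theta(\varepsilon^{-4})$ for the Laplacian of the best Cartesian product with a reweighted ring. It is $\varepsilon^{-2}$, up to a factor $O(\log^2(1/\varepsilon))$, if the time factor may be any real symmetric matrix supported on the ring. It is $\Theta(\varepsilon^{-1})$ for unrestricted symmetric operators. The first three lower bounds come from one explicit process and hold even if the weights are fitted to that process.

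**Keywords:** joint stationarity, product graphs, graph signal processing, lower bounds, Jacobi matrices

## 1 Introduction

A power spectral density can be learned from a single realization when nearby frequencies carry similar power, because their periodogram values can then be averaged. Which frequencies are nearby depends on the model. Two models may contain the same covariance matrix and yet assign it PSDs of very different smoothness.

For a process that evolves over $T$ timesteps on a graph with $N$ vertices, two models compete. Loukas and Perraudin [1] define joint wide-sense stationarity (JWSS), in which the PSD depends separately on a graph frequency and an angular frequency. The alternative is to form a product of the graph with a ring [4] and assume vertex wide-sense stationarity (VWSS) on the product [2, 3].

A central claim of [1] is that the first model goes beyond the second. As a statement about sets of covariances, this claim is fragile. After a suitable rescaling of one factor, distinct pairs of factor eigenvalues have distinct sums, and every real JWSS covariance is a function of the product Laplacian. The lasting difference is smoothness. The plots in [1, Section 8.2] show rough PSDs on the product graph, and the bias bound in [1, Theorem 3] is proportional to the Lipschitz constant of the PSD.

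This leaves two questions. How rough must the product-graph PSD be, and can better edge weights remove the roughness?

### 1.1 Contributions

Theorem 1 answers both questions for bounded Lipschitz joint PSDs, long records and the worst vertex graph. The table gives the Lipschitz constant, relative to the width of the spectrum, needed for normalized Frobenius error $\varepsilon$.

| Space-time operator | Necessary | Sufficient |
|---|---|---|
| Product with the uniform ring | $cT$ | $CT\varepsilon^{-2}$ |
| Laplacian of a Cartesian product with a reweighted ring | $c\varepsilon^{-4}$ | $C\varepsilon^{-4}$ |
| Product with any real symmetric matrix on the ring | $c\varepsilon^{-2}$ | $C\varepsilon^{-2}\log^2(1/\varepsilon)$ |
| Any real symmetric matrix | $c\varepsilon^{-1}$ | $C\varepsilon^{-1}$ |

The first row turns the observation of [1] into a separation that grows with the record length. The other rows show how far this separation extends. Reweighting the ring, without knowledge of the graph or the process, makes the loss independent of $N$ and $T$, but a power of $1/\varepsilon$ always remains. The lower bound in the third row also covers layered graphs that are not products, in which the spatial coupling varies with time.

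The exponents have a simple origin. To fit the graph frequencies between the temporal ones, the time factor needs spectral gaps, and opening gaps requires reflecting waves. The error budget allows about one reflection every $\varepsilon^{-2}$ steps. A segment of that length has eigenvalue spacing $\varepsilon^2$ in the middle of its spectrum and $\varepsilon^4$ at the bottom. Self-loops can repair the bottom of the spectrum, whereas a combinatorial Laplacian cannot.

### 1.2 Related work

*Graph signal processing.* Product graphs were proposed for time-varying data in [4], and products with adjustable coefficients appear in [6]. The factors can also be learned from stationary data [7]. The closest comparisons of the two kinds of stationarity are [1, Section 3.2] and the work of Kurokawa, Oki and Nagao [5]. Both concern exact inclusion between models on a fixed product. We know of no earlier quantitative bound that allows approximation and a free choice of weights.

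*Spectral theory.* Our first construction borrows Bartlett's idea of cutting a record into segments [8]. The second uses classical facts on orthogonal polynomials and logarithmic capacity [11, 12]. Lemma 4 is a finite form of the sum rules of Deift and Killip [9] and Killip and Simon [10], which control transmission by the squared size of a perturbation. Those rules need a matrix already known to be close to one with constant coefficients. The main new step, Lemma 5, derives this closeness locally from the assumption that some function of the matrix approximates the adjacency matrix of the ring.

## 2 Preliminaries

**General notation.** The symbols $c,C$ denote positive absolute constants whose values may change, and a subscript indicates dependence on a parameter. Throughout, $0<\varepsilon\le\varepsilon_0$ for a sufficiently small absolute constant $\varepsilon_0$. We write $M[t,k]$ for a matrix entry, $e_t$ for a coordinate vector and $\|M\|_1$ for the trace norm. For an $n\times n$ matrix, $\|M\|_{\rm rms}=\|M\|_F/\sqrt n$. The *width* of a symmetric matrix is the difference between its extreme eigenvalues.

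**Jointly stationary processes.** Let $\mathcal G$ be a weighted undirected graph on $N$ vertices. Its Laplacian $L_G=\sum_n\lambda_nu_nu_n^\top$ is scaled to have spectrum in $[0,1]$. Let $A$ be the adjacency matrix of the ring on $T$ vertices, and put $L_T=2I-A$ and $\Omega=\arccos(A/2)$.

A real, zero-mean process is JWSS with joint PSD (JPSD) $h$ if its covariance is
$$\Sigma_h=\sum_n h(\lambda_n,\Omega)\otimes u_nu_n^\top .$$
We consider the class $\mathcal H$ of functions $h:[0,1]\times[0,\pi]\to[0,1]$ satisfying
$$|h(\lambda,\omega)-h(\lambda',\omega')|\le|\lambda-\lambda'|+|\omega-\omega'|.$$

**Matrix inequalities.** We use the following standard facts [13, 14].

- **(M1)** For symmetric $X,Y$, $\|f(X)-f(Y)\|_F\le\operatorname{Lip}(f)\|X-Y\|_F$.
- **(M2)** For symmetric $X,Y$, $|\operatorname{tr}f(X)-\operatorname{tr}f(Y)|\le\operatorname{Lip}(f)\|X-Y\|_1$ (Lidskii).
- **(M3)** For $X,Y\succeq0$, $\|\sqrt X-\sqrt Y\|_F^2\le\|X-Y\|_1$ (Powers–Størmer).
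- **(M4)** For real square $X,Y$, $\|\sqrt{X^\top X}-\sqrt{Y^\top Y}\|_F\le\sqrt2\,\|X-Y\|_F$ (Araki–Yamagami).
- **(M5)** The eigenvalues of normal $X,Y$ can be paired with total squared distance at most $\|X-Y\|_F^2$ (Hoffman–Wielandt).

## 3 Joint Stationarity on a Single Graph

### 3.1 Definition

A zero-mean process is VWSS with respect to a real symmetric $NT\times NT$ matrix $J$ if its covariance is $f(J)$ for some PSD $f$ [3]. Rescaling $J$ changes $\operatorname{Lip}(f)$, so we measure smoothness relative to the width of $J$.

**Definition 1.** The matrix $J$ *$(\varepsilon,R)$-represents* $h$ if some $f:\mathbb R\to[0,\infty)$ satisfies
$$\|\Sigma_h-f(J)\|_{\rm rms}\le\varepsilon\qquad\text{and}\qquad\operatorname{Lip}(f)\cdot\operatorname{width}(J)\le R .$$
It is *$(\varepsilon,R)$-universal* if it $(\varepsilon,R)$-represents every $h\in\mathcal H$.

### 3.2 Relations to product graphs

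**Layered operators.** These are the matrices
$$J=H_0\otimes I+H_1\otimes L_G ,$$
where $H_0,H_1$ are real, symmetric, and zero outside the diagonal and the edges of the ring. Their entries may have either sign and may vary with time. When $\mathcal G$ is regular, the family includes the adjacency matrices of its Cartesian, Kronecker and strong products with any reweighted ring.

**Uniform operators.** These are the layered operators with $H_0,H_1\in\operatorname{span}\{I,A\}$. They include the product Laplacian considered in [1].

**Cartesian Laplacians.** Here $H_0$ is the combinatorial Laplacian of the ring with arbitrary nonnegative weights, and $H_1=\eta I$ with $\eta\ge0$.

For each family, let $R(\varepsilon,T)$ be the infimum of the numbers $R$ such that every graph $\mathcal G$ has an $(\varepsilon,R)$-universal operator in that family.

**Theorem 1.** *Let $T\ge\varepsilon^{-10}$.*

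- *(a) For uniform operators, $cT\le R(\varepsilon,T)\le CT\varepsilon^{-2}$.*
- *(b) For Cartesian Laplacians, $c\varepsilon^{-4}\le R(\varepsilon,T)\le C\varepsilon^{-4}$.*
- *(c) For layered operators, $c\varepsilon^{-2}\le R(\varepsilon,T)\le C\varepsilon^{-2}\log^2(1/\varepsilon)$.*
- *(d) For all real symmetric operators, $c\varepsilon^{-1}\le R(\varepsilon,T)\le C\varepsilon^{-1}$.*

*Each upper bound is achieved by a Cartesian product $H\otimes I+\eta I\otimes L_G$ in which $H$ and $\eta$ depend only on $\varepsilon$ and $T$.*

Section 4 proves the upper bounds and Section 5 the lower bounds. Three technical lemmas are proved in the appendix.

## 4 Universal Product Graphs

In this section we assume only $T\ge\varepsilon^{-5}$ and obtain error $O(\varepsilon)$. Replacing $\varepsilon$ by a constant multiple then gives the upper bounds of Theorem 1.

### 4.1 Clustered time spectra

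If the eigenvalues of the time factor form separated clusters, a scaled copy of the graph spectrum fits after each cluster. Write $\omega(E)=\arccos(1-E/2)$, so that $\omega(L_T)=\Omega$.

**Lemma 1.** *Let $0\preceq H\preceq4I$ and $0<\eta\le\varepsilon$. Let $Z\subset[0,4]$ have its points at least $2\eta$ apart. Suppose that*

1. *all but $O(\varepsilon^2T)$ eigenvalues of $H$ lie within $\varepsilon\eta$ of $Z$, and*
2. *$\|\omega(H)-\Omega\|_{\rm rms}=O(\varepsilon)$.*

*Then $H\otimes I+\eta I\otimes L_G$ is $(O(\varepsilon),5/\eta)$-universal for every $\mathcal G$.*

*Proof.* Set $f(z+\eta\lambda)=h(\lambda,\omega(z))$ for $z\in Z$ and $\lambda\in[0,1]$. Interpolate linearly between these intervals and extend by constants. Then $\operatorname{Lip}(f)\le1/\eta$, and the operator has width at most 5.

If $E\in[0,4]$ lies within $\varepsilon\eta$ of $Z$, then
$$|f(E+\eta\lambda)-h(\lambda,\omega(E))|\le\varepsilon+C\sqrt{\varepsilon\eta}\le C\varepsilon .$$
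At the remaining eigenvalues this difference is at most 1. Hence $\|f(H+\eta\lambda I)-h(\lambda,\omega(H))\|_{\rm rms}=O(\varepsilon)$ for every $\lambda$. By (M1), replacing $\omega(H)$ with $\Omega$ costs another $O(\varepsilon)$. Now average the squared errors over the eigenvalues of $L_G$. ∎

The function $\sqrt E-\sqrt{4-E}=2\sin(\omega/2)-2\cos(\omega/2)$ has derivative at least 1 with respect to $\omega$. So (M1) gives a way to check the second hypothesis:
$$\|\omega(H)-\Omega\|_F\le\|\sqrt H-\sqrt{L_T}\|_F+\|\sqrt{4I-H}-\sqrt{4I-L_T}\|_F.\tag{1}$$

**The uniform ring.** Take $H=L_T$ and $\eta=\varepsilon^2/T$. Let $Z$ consist of the eigenvalues with $\varepsilon^2\le\omega(E)\le\pi-\varepsilon^2$. These are at least $4\pi\sin(\varepsilon^2)/T\ge2\eta$ apart, so Lemma 1 gives the upper bound in (a).

**An unrestricted time factor.** Take $H=\varepsilon\lfloor\Omega/\varepsilon\rfloor$, with the floor applied to eigenvalues, and $\eta=\varepsilon/2$. Interpolating $f(j\varepsilon+\eta\lambda)=h(\lambda,j\varepsilon)$ gives error at most $\varepsilon$ and $\operatorname{Lip}(f)\le2/\varepsilon$. This proves the upper bound in (d).

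### 4.2 The segmented ring

**Construction.** Cut the ring into paths of $m=\lceil\varepsilon^{-2}\rceil$ vertices and leave the remaining vertices isolated. Let $H$ be the resulting Laplacian.

**Analysis.** The eigenvalues of $H$ lie in $Z=\{4\sin^2(\pi j/2m):0\le j<m\}$, whose points are at least $4/m^2$ apart. We deleted at most $T/m+m$ edges, so $\|H-L_T\|_1=O(\varepsilon^2T)$. By (M3) and (1), Lemma 1 applies with $\eta=2/m^2$. This proves the upper bound in (b).

### 4.3 The comb ring

Segmentation is limited by its closely spaced extreme eigenvalues. To do better, we prescribe evenly spaced clusters and derive the weights from them.

**Construction.** Divide $[-2,2]$ into $k=\lceil\varepsilon^{-2}\log^2(1/\varepsilon)\rceil$ equal cells and put $\eta=2/k$. In the middle of each cell place a closed interval of length $2\varepsilon\eta$, called a *tooth*. Let $\sigma$ be the probability measure on the union of the teeth that minimizes the energy
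$$\mathcal I(\sigma)=\iint\log\frac1{|x-x'|}\,d\sigma(x)\,d\sigma(x').$$
This measure is unique, hence symmetric. By Frostman's theorem, $\int\log|x-x'|\,d\sigma(x')\ge-\mathcal I(\sigma)$ for every $x$ [12].

The orthonormal polynomials of $\sigma$ satisfy $xp_t=w_{t+1}p_{t+1}+w_tp_{t-1}$ with $w_t>0$. Let $A_w$ be the adjacency matrix of the path with weights $w_1,\dots,w_{T-1}$, and set $H=2I-A_w$.

**Lemma 2.** *The energy satisfies $\mathcal I(\sigma)\le C\log(1/\varepsilon)\log k/k=O(\varepsilon^2)$.*

**Analysis.** The eigenvalues of $A_w$ are the zeros of $p_T$. They lie in $(-2,2)$, with at most one in each gap between teeth [11, Chapter III]. Since $k\le\varepsilon^2T$, the first hypothesis of Lemma 1 holds for $Z=\{2-x:x\text{ is the center of a tooth}\}$.

Let $P$ be the monic orthogonal polynomial of degree $T-1$. Jensen's inequality and Frostman's theorem give
$$w_1\cdots w_{T-1}=\|P\|_{L^2(\sigma)}\ge\exp\int\log|P|\,d\sigma\ge e^{-C\varepsilon^2T}.$$

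Write $H=X^\top X$, where $X$ is upper bidiagonal with diagonal entries $x_t>0$ and superdiagonal entries $-y_t$. Then $x_ty_t=w_t$, $x_T^2\le2$ and $\|X\|_F^2=2T$. The inequality $(x-1)^2\le x^2-1-2\log x$ yields
$$\sum_{t<T}\big[(x_t-1)^2+(y_t-1)^2\big]\le2-2\sum_{t<T}\log w_t=O(\varepsilon^2T).$$
Thus $\|X-(I-S)\|_{\rm rms}=O(\varepsilon)$, where $S$ is the cyclic shift. By (M4), $\|\sqrt H-\sqrt{L_T}\|_{\rm rms}=O(\varepsilon)$.

Changing the sign of the superdiagonal of $X$ gives a factor of $4I-H$, which we compare with $I+S$ in the same way. Now (1) verifies the second hypothesis of Lemma 1, and the upper bound in (c) follows.

## 5 Lower Bounds

From now on $\mathcal G$ is the ring on an even number $N\ge4$ of vertices, with weights $1/4$. Its eigenvalues are $\lambda_n=\sin^2(\pi n/N)$ for $0\le n<N$. Consider the JPSD
$$h_*(\lambda,\omega)=\min\Big\{\lambda,\ \frac12+\frac{\cos\omega}6\Big\}\in\mathcal H .$$
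The matrix $h_*(\lambda,\Omega)$ equals $\lambda I$ for $\lambda\le1/3$, and equals $I/2+A/12$ for $\lambda\ge2/3$.

**Theorem 2.** *Suppose that $J$ $(\varepsilon,R)$-represents $h_*$ on this graph, with $R\ge1$.*

- *(a) If $J$ is uniform, then $R\ge c\min(N,T)$.*

*Suppose also that $N\ge\varepsilon^{-5}$ and $T\ge\varepsilon^{-10}$.*

- *(b) If $J$ is a Cartesian Laplacian, then $R\ge c\varepsilon^{-4}$.*
- *(c) If $J$ is layered, then $R\ge c\varepsilon^{-2}$.*

Taking $N\ge T$ gives the lower bounds in Theorem 1(a)–(c). The weights of $J$ need not be close to uniform and may depend on $h_*$. The theorem therefore also applies to weights learned from any amount of data.

**Normalization.** By rescaling, assume that the spectrum of $J$ lies in an interval of length 1 and that $\operatorname{Lip}(f)\le R$. We may also assume $0\le f\le1$. Indeed, clipping $f$ projects $f(J)$ onto the convex set $\{0\preceq X\preceq I\}$, which contains $\Sigma_{h_*}$.

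In the eigenbasis of $L_G$, the blocks of $J$ are $H(\lambda_n)$, where $H(\lambda)=H_0+\lambda H_1$. Both 0 and 1 are eigenvalues of $L_G$. Hence $H_1$ has operator norm at most 1, and the off-diagonal entries of $H(\lambda)$ have modulus at most $1/2$ for $\lambda\in[0,1]$.

### 5.1 Uniform operators

For real $x$, put $g(\lambda,x)=\lambda$ when $\lambda\le1/3$, and $g(\lambda,x)=1/2+x/12$ when $\lambda\ge2/3$. Thus $g(\lambda,2\cos\omega)=h_*(\lambda,\omega)$ on these two ranges.

**Lemma 3.** *Let $a,b$ be affine functions on $[0,1]$, with $\bar a=\max|a|>0$. There is an interval $\Lambda$ of length $1/12$, contained in $[0,1/3]$ or in $[2/3,1]$, on which $|a|\ge\bar a/24$ and the following holds. For every Borel function $f$ and every $\theta>0$, the set*
$$\{(x,\lambda)\in[-2,2]\times\Lambda:\ |f(b(\lambda)+a(\lambda)x)-g(\lambda,x)|\le\theta\}$$
*has area at most $C\theta$.*

*Proof.* Rescale so that $\bar a=1$, which gives $|a'|\le2$. If $|a|<1/24$ somewhere in $[0,1]$, then $|a'|\ge23/24$. So the set where $|a|<1/24$ is an interval of length at most $2/23$. Each of the two thirds therefore contains an interval of length $1/12$ on which $|a|\ge1/24$.

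On either interval, change variables from $x$ to $E=b(\lambda)+a(\lambda)x$. Then $|\partial x/\partial E|\le24$, and $E$ ranges over an interval of length at most $|b'|+4$.

If $|b'|\le8$, use the first third. For fixed $E$, the condition $|f(E)-\lambda|\le\theta$ confines $\lambda$ to a set of length $2\theta$.

If $|b'|>8$, use the last third. For fixed $E$, the fractional linear function $x(\lambda)=(E-b(\lambda))/a(\lambda)$ is monotone on $\Lambda$. Wherever $|x|\le2$, it satisfies $|x'|=|b'+xa'|/|a|\ge|b'|/2$. The condition confines $x$ to an interval of length $24\theta$, and so confines $\lambda$ to a set of length $48\theta/|b'|$.

In both cases, integrating over $E$ proves the claim. ∎

*Proof of Theorem 2(a).* Here $H(\lambda)=a(\lambda)A+b(\lambda)I$. The error is the root mean square, over the joint frequencies, of
$$F(\lambda,\omega)=f(b(\lambda)+2a(\lambda)\cos\omega)-h_*(\lambda,\omega).$$
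This function is $CR$-Lipschitz. The $\lambda_n$ discretize, to within $\pi/N$, the arcsine law on $[0,1]$, whose density is at least $2/\pi$. Therefore
$$\|F\|_{L^2([0,1]\times[0,\pi])}\le C\big(\varepsilon+R/\min(N,T)\big).$$
Lemma 3 with a small constant $\theta$ shows that the left side is at least $c$. If $a\equiv0$, the same is immediate from the range $\lambda\ge2/3$. ∎

### 5.2 Local structure of the weights

For parts (b) and (c), we may assume $R\le\varepsilon^{-4}$. Put
$$D(\lambda)=\|f(H(\lambda))-h_*(\lambda,\Omega)\|_{\rm rms}.$$
By (M1), $D$ is $(R+1)$-Lipschitz. Since $R/N\le\varepsilon$, the same discretization argument gives
$$\int_0^1D(\lambda)^2\,d\lambda\le C\varepsilon^2.\tag{2}$$

Delete the edge between times $T$ and 1, adjusting the diagonal in the Laplacian case. By (M1), this changes $D$ by at most $R/\sqrt T\le\varepsilon$. So (2) still holds, and $H(\lambda)$ is now tridiagonal.

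For a real symmetric tridiagonal matrix $H$, write $a_t=H[t,t+1]$ and $b_t=H[t,t]$. Let $\rho$ be the semicircle law, with density $\sqrt{4-x^2}/(2\pi)$ on $[-2,2]$.

**Lemma 4 (a finite form of the sum rules of [9, 10]).** *Let $2\le t<k<T$ and $0<y\le4/(k-t+1)$. If $\sum_{j=t-1}^k[(a_j-1)^2+b_j^2]\le1/4$, then*
$$\int\log\big|(x+iy-H)^{-1}[t,k]\big|\,d\rho(x)\ge-12 .$$

**Definition 2.** A time $t$ is *$(n,\zeta)$-flat* for $H$ if $2\le t<T-n$, $a_t\ne0$, and
$$\sum_{k=t-1}^{t+n}\big[(a_k-a_t)^2+(b_k-b_t)^2\big]\le\zeta^2a_t^2 .$$

**Lemma 5.** *Let $H$ be real, symmetric and tridiagonal, with all $|a_t|\le1$. Let $\varphi$ be a real function and put $\Delta=\varphi(H)-A$.*

- *(a) If $\varphi$ is $M$-Lipschitz, then $|a_t|\ge1/(2M)$ for all but $4\|\Delta\|_F^2$ times $t<T$.*
- *(b) Let $0<\zeta\le1/10$, $0<\alpha\le1$ and $n\ge1$. Among the times with $\alpha/2<|a_t|\le\alpha$, the number that are not $(n,\zeta)$-flat is at most*
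$$C_\zeta\big(n+\log(2/\alpha)\big)\big(\|\Delta\|_F^2+1\big).$$

We will apply part (b) to the dyadic classes $\alpha=1,1/2,1/4,\dots$, with a length $n(\alpha)$ for each class.

### 5.3 Cartesian Laplacians

*Proof of Theorem 2(b).* Here $H(\lambda)=H+\eta\lambda I$, where $\eta\le1$ and $H$ is a path Laplacian with weights $|a_t|$. We bound the number of eigenvalues of $H$ in a short interval from above and from below.

*An interval with few eigenvalues.* Define
$$q(E)=\Big(\int_0^{1/3}|f(E+\eta\lambda)-\lambda|^2\,d\lambda\Big)^{1/2}.$$
By (2), $\operatorname{tr}q(H)^2\le C\varepsilon^2T$. If $R\eta<1/2$, then $\lambda-f(E+\eta\lambda)$ increases at rate at least $1/2$, which forces $q\ge c$ everywhere. Hence
$$R\eta\ge1/2.\tag{3}$$

Let $E'=E+\eta d$ with $0\le d\le1/6$. Then $f(E'+\eta\lambda)=f(E+\eta(\lambda+d))$, and the triangle inequality in $L^2[0,1/6]$ gives $q(E)+q(E')\ge d/\sqrt6$. It follows that $q\ge c$ throughout one of the intervals
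$$\tfrac\eta{72}\big[\tfrac18,\tfrac14\big]\qquad\text{and}\qquad\tfrac\eta{72}\big[\tfrac12,1\big].$$
Call that interval $[x,2x]$. It contains at most $C\varepsilon^2T$ eigenvalues of $H$.

*Many flat windows.* The function
$$\varphi(E)=36\int_{2/3}^1\big(f(E+\eta\lambda)-\tfrac12\big)\,d\lambda$$
is $36/\eta$-Lipschitz, because $0\le f\le1$. By (2), $\|\varphi(H)-A\|_F^2\le C\varepsilon^2T$. Lemma 5(a) gives $|a_t|\ge\eta/72\ge2x$ for all but $C\varepsilon^2T$ times.

Apply Lemma 5(b) to the classes $\alpha\ge\eta/72$, with $\zeta=1/10$ and $n(\alpha)=\lceil K\sqrt{\alpha/\eta}\rceil$. The absolute constant $K$ is fixed below. Summing over the classes gives at most $C_K\varepsilon^2T/\sqrt\eta$ exceptions in all.

If this number exceeds $T/4$, then $\eta\le C_K\varepsilon^4$, and (3) finishes the proof. Otherwise at least $T/2$ times are flat and satisfy $|a_t|\ge2x$. Selecting greedily from left to right, we obtain $m\ge c_K\sqrt\eta\,T$ disjoint flat windows $\{t,\dots,t+n(\alpha)\}$.

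*Counting eigenvalues.* Delete the two edges that bound each window. A window becomes a path on $n+1$ vertices, with weights within 10% of $|a_t|$. By the min-max principle, its eigenvalues are within 10% of the numbers
$$4|a_t|\sin^2\frac{\pi j}{2(n+1)},\qquad0\le j\le n.$$
At least $cn\sqrt{x/|a_t|}-1\ge cK-1$ of these numbers lie in $[1.2x,1.8x]$. Fix $K$ so that each window has at least three eigenvalues in $[x,2x]$.

Restoring an edge is a rank-one update, so it changes the count in an interval by at most one. Thus $H$ has at least $3m-2m=m$ eigenvalues in $[x,2x]$. Comparing the two counts gives $\sqrt\eta\le C\varepsilon^2$, and (3) gives $R\ge c\varepsilon^{-4}$. ∎

### 5.4 Layered operators

The plan is to find one time near which the spectrum looks continuous at the resolution available to $f$. Lemma 3 then applies as it did for uniform weights.

*Proof of Theorem 2(c).* Let $\theta$ be a small absolute constant, chosen at the end, and put $\zeta=\theta^2/1008$. Suppose that $R\le c_\theta\varepsilon^{-2}$, with $c_\theta$ sufficiently small.

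*Choosing a time.* By (2), we can pick values $\lambda^{(1)},\lambda^{(2)},\lambda^{(3)}$ with $D(\lambda^{(j)})\le C\varepsilon$, one from each of $[2/3,0.7]$, $[0.8,0.85]$ and $[0.95,1]$. Apply Lemma 5 to each $H(\lambda^{(j)})$, with
$$\varphi=12\big(f-\tfrac12\big),\qquad n(\alpha)=\big\lceil(24R\alpha+1)/\theta^2\big\rceil,\qquad\alpha\ge\frac1{24R}.$$
The two parts of the lemma exclude at most $C_\theta R\varepsilon^2T\le T/4$ times in total. By (2) and Markov's inequality, some remaining time $t$ also satisfies $\int_0^1d(\lambda)^2d\lambda\le C\varepsilon^2$, where
$$d(\lambda)=\big\|\big(f(H(\lambda))-h_*(\lambda,\Omega)\big)e_t\big\| .$$

Write $a(\lambda)=a_t(\lambda)$ and $b(\lambda)=b_t(\lambda)$. These functions are affine, and $a\not\equiv0$. Take $\bar a$ and $\Lambda$ from Lemma 3, and set $n=\lceil(R\bar a+1)/\theta^2\rceil$.

*Flatness throughout $\Lambda$.* The three chosen values are at least $0.1>2/23$ apart. As in the proof of Lemma 3, two of them therefore satisfy $|a|\ge\bar a/24$. At both, $t$ is $(n,\zeta)$-flat.

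The vector $(a_k-a_t,\ b_k-b_t)_{t-1\le k\le t+n}$ is affine in $\lambda$ and has norm at most $\zeta\bar a$ at these two values. Its norm is therefore at most $21\zeta\bar a$ on $[0,1]$. Consequently $t$ is $(n,\theta^2/2)$-flat for every $\lambda\in\Lambda$.

*The local spectrum.* For small $\varepsilon$, at least half of $\Lambda$ satisfies $d(\lambda)\le\theta^2/2$. Fix such a $\lambda$ and put
$$\hat H=(H(\lambda)-bI)/a,\qquad F(x)=f(b+ax)-g(\lambda,x).$$
Flatness gives $\|(\hat H-A)e_t\|\le\theta^2/2$, and hence $\|F(\hat H)e_t\|\le\theta^2$.

Let $X$ have the spectral measure of $\hat H$ at $e_t$, and let $Y$ be an independent Cauchy variable of scale $1/n$. We have $\mathbb E F(X)^2\le\theta^4$ and $\operatorname{Lip}(F)/n\le\theta^2$. So $X+Y$ lies in
$$Z=\{x:|F(x)|\le2\theta\}$$
with probability at least $1-2\theta$.

The density of $X+Y$ is
$$p(x)=\frac1{\pi n}\sum_k\big|(x+i/n-\hat H)^{-1}[t,k]\big|^2 .$$
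Keep only the terms $k=t+1,\dots,t+n$. Concavity of the logarithm and Lemma 4 give $\int\log p\,d\rho\ge-26$. The density of $\rho$ is less than 1, so the inequalities of Jensen and Cauchy–Schwarz give
$$e^{-13}\le\int_Z\sqrt p\,d\rho+\int_{Z^c}\sqrt p\,d\rho\le\sqrt{\rho(Z)}+\sqrt{2\theta}.$$

For small $\theta$, the set $Z\cap[-2,2]$ thus has length at least an absolute constant $c$. This holds on half of $\Lambda$, giving area at least $c/24$. Lemma 3 bounds the same area by $C\theta$, which is a contradiction once $\theta$ is small enough. ∎

### 5.5 Unrestricted operators

*Proof of the lower bound in Theorem 1(d).* Take $N\ge1/\varepsilon$. Let $f_1,f_2$ represent the JPSDs $h_1=\lambda$ and $h_2=\omega/\pi$. Over the spectral interval of $J$, the curve $(f_1,f_2)$ has length at most $2R$.

Apply (M5) to the normal matrices $\Sigma_{h_1}+i\Sigma_{h_2}$ and $f_1(J)+if_2(J)$. It shows that at least half of the joint frequencies $(\lambda,\omega/\pi)$ lie within $2\varepsilon$ of the curve.

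These frequencies discretize, to within $C\varepsilon$, the product of the arcsine and uniform laws on $[0,1]^2$. That law is absolutely continuous, so the $C\varepsilon$-neighborhood of the curve has area at least $c$. Its area is also at most $C(R\varepsilon+\varepsilon^2)$. Hence $R\ge c/\varepsilon$. ∎

## 6 Conclusion

*The advantage of joint stationarity survives reweighting.* One Lipschitz JWSS process forces a rough PSD on every layered operator that approximates it well. With uniform weights, the roughness grows with the size of the problem.

*With suitable weights, the loss depends only on the accuracy.* For long records, cutting the ring into segments is optimal up to a constant among Cartesian Laplacians. Weights from orthogonal polynomials lower the exponent from four to two, and no layered operator lowers it further.

Our bounds concern the normalized Frobenius norm and the worst vertex graph. We have not closed the logarithmic gap in Theorem 1(c). For sparse space-time graphs that are not layered, including those with longer edges in time, we prove only the bound $c/\varepsilon$.

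## 7 Appendix: Deferred proofs

### 7.1 Proof of Lemma 2

Let $\sigma_0$ be the arcsine law on $[-2,2]$, whose logarithmic potential vanishes on that interval. Its mass in cell $j$ satisfies
$$m_j\le\frac C{\sqrt{k\min(j,\,k+1-j)}},\qquad\text{so}\qquad\sum_jm_j^2\le\frac{C\log k}k .$$

Let $\sigma'$ spread the mass $m_j$ uniformly over tooth $j$, and let $\nu_j$ be the restriction of $\sigma'-\sigma_0$ to cell $j$. Writing $\mathcal I(\cdot,\cdot)$ for the mutual energy, we have
$$\mathcal I(\sigma)\le\mathcal I(\sigma')=\mathcal I(\sigma'-\sigma_0)=\sum_{j,l}\mathcal I(\nu_j,\nu_l).$$
Each $\nu_j$ has total mass zero, so we may rescale the cells to unit length without changing any term.

Within a unit cell the kernel is nonnegative. The uniform law on the tooth has energy $\log(1/\varepsilon)+3/2$. The normalized restriction of $\sigma_0$ has density at most $C/\sqrt{x(1-x)}$, and hence energy at most $C$. Dropping the nonpositive cross term gives $\mathcal I(\nu_j)\le Cm_j^2\log(1/\varepsilon)$.

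The energy is positive semidefinite on measures of mass zero. By Cauchy–Schwarz, adjacent cells therefore contribute at most $Cm_jm_l\log(1/\varepsilon)$.

For $|j-l|\ge2$, we may subtract from the kernel any function of a single variable. Its mixed derivative has modulus $|x-x'|^{-2}$, so $|\mathcal I(\nu_j,\nu_l)|\le Cm_jm_l/|j-l|^2$.

Summing with $2m_jm_l\le m_j^2+m_l^2$ proves the lemma. ∎

### 7.2 Proof of Lemma 4

Put $U_y(E)=\int\log|x+iy-E|\,d\rho(x)$. The Stieltjes transform of $\rho$ has modulus at most 1. Hence $U_y$ is 1-Lipschitz and $U_y\le U_0+y$. Also $U_0(E)\le E^2/4-1/2$, with equality on $[-2,2]$.

Let $\tilde H$ be the block diagonal matrix obtained from $H$ by setting $a_{t-1}=a_k=0$. Denote its blocks by $H_<,H_\circ,H_>$, where $H_\circ$ has size $m=k-t+1$. By Cramer's rule,
$$\big|(z-H)^{-1}[t,k]\big|=a_t\cdots a_{k-1}\,\frac{|\det(z-H_<)\det(z-H_>)|}{|\det(z-H)|}.$$
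The integral in the lemma therefore equals
$$\sum_{j=t}^{k-1}\log a_j-\operatorname{tr}U_y(H_\circ)+\big[\operatorname{tr}U_y(\tilde H)-\operatorname{tr}U_y(H)\big].$$

All the $a_j$ involved lie in $[1/2,3/2]$. By (M2), the bracket is at least $-2(a_{t-1}+a_k)\ge-6$. Moreover, $\operatorname{tr}U_y(H_\circ)\le\frac14\operatorname{tr}H_\circ^2-\frac m2+4$. So the integral is at least
$$-10-\frac14\sum_{j=t}^kb_j^2-\sum_{j=t}^{k-1}\Big(\frac{a_j^2-1}2-\log a_j\Big).$$
Each term of the last sum is at most $\frac52(a_j-1)^2$, and the claim follows. ∎

### 7.3 Proof of Lemma 5

**Part (a).** Setting $a_t=0$ makes $H$ block diagonal, so entry $[t,t+1]$ of any function of it vanishes. By (M1), $|\varphi(H)[t,t+1]|\le M|a_t|$. The left side is at least $1/2$ unless $|\Delta[t,t+1]|>1/2$.

**Part (b).** Put
$$\delta_k=\max_{|j-k|\le2}\|\Delta e_j\|,\qquad y=\alpha/n,\qquad\Gamma=\Gamma(E)=(E+iy-H)^{-1}.$$
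The spectral theorem gives $y\int_{\mathbb R}\Gamma\Gamma^*\,dE=\pi I$. Hence the quantities
$$\kappa_t=\delta_t^2+y\int_{\mathbb R}\Big(\|e_t^\top\Gamma\Delta\|^2+\sum_{k<T}\delta_{k+1}^2|\Gamma[t,k]|^2\Big)dE$$
sum to at most $C\|\Delta\|_F^2$.

Let $\delta$ be a small constant depending on $\zeta$. Discard $t$ if $\kappa_t>\delta^2/n$. Also discard $t$ if it lies within $n+\log_2(4/\alpha)+5$ of an end of the path, or of a time $k$ with $\delta_k>\delta$. The number of discarded times obeys the stated bound. We show that every remaining $t$ with $\alpha/2<|a_t|\le\alpha$ is flat.

*Step 1: the coefficients do not jump.* Since $H$ commutes with $\varphi(H)$, we have $HA-AH=-(H\Delta-\Delta H)$. Away from the ends, entries $[k,k+1]$ and $[k,k+2]$ of the left side are $b_k-b_{k+1}$ and $a_k-a_{k+1}$. On the right,
$$\begin{aligned}(H\Delta-\Delta H)[k,j]={}&(b_k-b_j)\Delta[k,j]+a_{k-1}\Delta[k-1,j]+a_k\Delta[k+1,j]\\&-a_{j-1}\Delta[k,j-1]-a_j\Delta[k,j+1].\end{aligned}$$
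Suppose that $\delta_k\le1/2$. Bounding first the differences of the $b$'s, and then those of the $a$'s, gives
$$|a_{k\pm1}-a_k|+|b_{k\pm1}-b_k|\le C\delta_k\max_{|j-k|\le2}|a_j|.\tag{4}$$

Now let $t\le k\le t+n$ with $|a_k|\ge\alpha/4$, and let $j$ maximize $2^{-|j-k|}|a_j|$. Then $|j-k|\le\log_2(4/\alpha)$, so (4) applies at $j$ with $\delta_j\le\delta$. Maximality gives $|a_l|\le4|a_j|$ for $|l-j|\le2$. For small $\delta$, (4) then gives $|a_{j\pm1}|>|a_j|/2$. This contradicts maximality unless $j=k$. Thus, for every such $k$,
$$|a_{k\pm1}-a_k|+|b_{k\pm1}-b_k|\le C\delta_k|a_k|.\tag{5}$$

*Step 2: stopping at the first failure.* Define
$$S_u=a_t^{-2}\sum_{k=t-1}^u\big[(a_k-a_t)^2+(b_k-b_t)^2\big].$$
By (5), $S_t\le C\delta^2\le\zeta^2$. If $t$ is not flat, let $u\in(t,t+n]$ be the first index with $S_u>\zeta^2$. Applying (5) at $u-1$ gives
$$S_u\le\zeta^2+(\zeta+C\delta)^2\le1/4.$$
Hence $a_k/a_t\in[1/2,3/2]$ for $t\le k\le u$, and (5) holds at all these indices.

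Let $\rho_t$ be the semicircle law on $[b_t-2|a_t|,\,b_t+2|a_t|]$. We have $1/n\le y/|a_t|\le2/n$, so Lemma 4 applies to $(H-b_tI)/a_t$, after complex conjugation if $a_t<0$. It gives
$$\int\log\big|a_t\Gamma[t,k]\big|\,d\rho_t\ge-12\qquad(t<k\le u).\tag{6}$$

*Step 3: comparing distant coefficients.* Put $v_k=(E+iy-b_k)/a_k$. For $t<k\le u$, the equations defining $\Gamma$ read
$$\begin{aligned}(A\Gamma)[t,k]&=v_t\Gamma[t,k]+(1-a_{t-1}/a_t)\,\Gamma[t-1,k],\\(\Gamma A)[t,k]&=v_k\Gamma[t,k]+(1-a_{k-1}/a_k)\,\Gamma[t,k-1].\end{aligned}$$
Since $\Gamma$ commutes with $\varphi(H)$, we also have $\Gamma A-A\Gamma=\Delta\Gamma-\Gamma\Delta$.

Subtract the two equations and bound the last term of each using (5). The definition of $\kappa_t$ and the identity $y\int\Gamma\Gamma^*\,dE=\pi I$ then give
$$y\sum_{k=t+1}^u\int_{\mathbb R}|v_k-v_t|^2\,|\Gamma[t,k]|^2\,dE\le C\kappa_t.\tag{7}$$

To bound the left side from below, note that
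$$v_k-v_t=\frac{(a_t-a_k)v_t+(b_t-b_k)}{a_k},$$
and that $\operatorname{Re}v_t$ has law $\rho$ under $\rho_t$. The function $U_0$ of Section 7.2 satisfies $U_0(E)\ge\log(1+|E|)-C$. For real $r,s$, this implies
$$\int\log|rx+s|^2\,d\rho(x)\ge\log(r^2+s^2)-C.$$
Therefore
$$\int\log|v_k-v_t|^2\,d\rho_t\ge\log(S_k-S_{k-1})-C.$$

The density of $\rho_t$ is at most $1/|a_t|$. Combining the last inequality with (6) and Jensen's inequality yields
$$\int_{\mathbb R}|v_k-v_t|^2\,|\Gamma[t,k]|^2\,dE\ge\frac c{|a_t|}(S_k-S_{k-1}).$$
Substitute this into (7) and use $y/|a_t|\ge1/n$. We obtain
$$S_u\le S_t+Cn\kappa_t\le C\delta^2.$$
For small enough $\delta$, this contradicts $S_u>\zeta^2$. ∎
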